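# Minimax and Admissible Two Stage Bayes Estimation of a Multivariate Normal Mean: How Far Faith's Monotonicity Condition Can Be Relaxed

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1. Background and Definitions

Let $X$ have the distribution $N_p(\theta,I_p)$, $p\ge3$, and let an estimator $\delta$ of $\theta$ be judged by its risk $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$. The estimator is minimax if and only if $R(\theta,\delta)\le p$ for all $\theta$. It is admissible if no other estimator has a risk which is nowhere larger and somewhere smaller. We consider the two stage priors
$$\theta\mid t\sim N_p\Big(0,\frac{t}{1-t}I_p\Big),\qquad t\sim h(t),\quad 0<t<1, \tag{1.1.1}$$
and write $\delta_h$ for the posterior mean of $\theta$.

**Definition 1.1.1.** A *hyperprior* is a positive, locally Lipschitz function $h$ on $(0,1)$ with $\int_0^1(1-t)^{p/2}h(t)\,dt<\infty$. It need not be proper. Its *index* is any function $l$ such that
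$$l(t)=(t-1)\,h'(t)/h(t)\quad\text{almost everywhere.}$$

Strawderman [13] obtained proper Bayes minimax estimators for $p\ge5$ from hyperpriors of constant index. By a result of Faith [5], in the form given by Choi [4, Lemma 3.1.1], $\delta_h$ is minimax if $l$ is nondecreasing and $l\le p/2-3$. Choi applied this to
$$h_\alpha(t)=t^{p/2}(1-t)^{\alpha(p-2)-p/2},\qquad \alpha>-\frac1{p-2}, \tag{1.1.2}$$
and found estimators which are both admissible and minimax for $\frac12-\frac1{p-2}<\alpha\le1-\frac1{p-2}$.

Our question is how much of the monotonicity of $l$ is needed. We measure the departure from monotonicity by the largest fall of $l$.

**Definition 1.1.2.** For $L>-p/2-1$ and $B\ge0$, let $H(L,B)$ be the class of hyperpriors having an index such that

(i) $l(s)-l(t)\le B$ whenever $s<t$, and

(ii) $l(t)\le L$ for all $t$.

We call $H(L,B)$ a *minimax class* if $\delta_h$ is minimax for every $h\in H(L,B)$.

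Faith's condition is the case $B=0$. Conditions (i) and (ii) hold if and only if $l=l_1+l_2$, where $l_1$ is nondecreasing, $l_1\le L-B$ and $0\le l_2\le B$; one may take $l_1(t)=\sup_{s\le t}l(s)-B$. This is the decomposition of Fourdrinier, Strawderman and Wells [6, Theorem 1]. In our notation, and apart from regularity assumptions, they proved minimaxity when
$$L\le \frac p2-3-B. \tag{1.1.3}$$
Also, if $L\le-2$, the marginal density of $X$ is superharmonic, and Stein's theorem [12] gives minimaxity for every $B$.

To our knowledge these are the best conditions available for the classes $H(L,B)$. Condition (1.1.3) is, for example, the one used by Maruyama and Strawderman [11]. Maruyama [9] and Maruyama and Matsuda [10] treat particular beta hyperpriors whose index is unbounded above, and which therefore lie outside these classes.

### 1.2. Outline

We determine all the minimax classes $H(L,B)$ with $B>0$, in every dimension $p\ge3$. They are given by
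$$\begin{aligned}&L\le \frac p2-3-\varepsilon_p(B)&&\text{if }\ 0<B\le\frac p2-1,\\ &L\le-2&&\text{if }\ B>\frac p2-1,\end{aligned} \tag{1.2.1}$$
where $\varepsilon_p(B)$ is defined in terms of incomplete gamma functions. It satisfies
$$0<\varepsilon_p(B)\le\min\big(B,\tfrac12\big),$$
and it tends to zero exponentially fast as $p\to\infty$, uniformly in $B\le p/2-1$.

Thus the term $B$ in (1.1.3), which may be as large as $p/2-1$, can be replaced by an exponentially small one. No further improvement is possible for these classes. At Faith's bound $L=p/2-3$ an arbitrarily small fall can destroy minimaxity, and for every $L>-2$ so can any fall larger than $p/2-1$.

In Chapter 2 we reduce the problem to a family of spliced gamma densities. In Chapter 3 we prove (1.2.1) and give the asymptotic size of $\varepsilon_p(B)$. We also find exactly the intervals of $\alpha$ over which all mixtures of the priors (1.1.2) give minimax estimators. The closure of Choi's admissible minimax range is a maximal such interval, and all mixtures over it are admissible as well. The estimates of $\varepsilon_p(B)$ are proved in the Appendix.

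## 2. Two Stage Bayes Estimators and Spliced Gamma Densities

Throughout, $q=p-2$ and $\lambda=1-t$. The marginal density of $X$ and the Bayes estimator are
$$m(x)\propto\int_0^1\lambda^{p/2}e^{-\lambda|x|^2/2}h(1-\lambda)\,d\lambda,\qquad \delta_h(x)=[1-E(\lambda\mid x)]\,x .$$
Stein's identity [12] gives $R(\theta,\delta_h)=p+E_\theta D(X)$, where
$$D(x)=-2pE(\lambda\mid x)+2|x|^2E(\lambda^2\mid x)-|x|^2[E(\lambda\mid x)]^2. \tag{2.1}$$

For a positive random variable $U$ with density proportional to $f$, put
$$T(f)=\frac{2EU^2}{EU}-EU .$$
Fix $x\neq0$, and let $w=|x|^2/2$ and $U=w\lambda$. The posterior density of $U$ is $f(u)\propto u^{p/2}h(1-u/w)e^{-u}$ on $(0,w)$, and zero elsewhere. Then (2.1) becomes
$$D(x)=\frac{4EU}{|x|^2}\,[T(f)-p]. \tag{2.2}$$
Hence $\delta_h$ is minimax if $T(f)\le p$ for every $x\ne0$.

Suppose that $h\in H(L,B)$, and put $b=L+p/2+1$ and $k(u)=l(1-u/w)+p/2+1$. Then, on $(0,w)$,
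$$\frac{uf'(u)}{f(u)}=k(u)-1-u\ \text{ a.e.},\qquad k\le b,\qquad k(v)-k(u)\le B\ \text{ for }u<v. \tag{2.3}$$
The values $L=p/2-3$ and $L=-2$ correspond to $b=q$ and $b=q/2$.

We shall often use the likelihood ratio order. If the ratio $f_1/f_2$ of two densities is nonincreasing, then a nondecreasing function has no larger expectation under $f_1$ than under $f_2$. The means are strictly ordered unless the distributions coincide.

Let $b_0=\sup k$. Since $f$ is integrable, $b_0>0$. Comparing $f$ and $uf$ with the gamma densities of shapes $b_0$ and $b_0+1$, we get
$$EU<b_0,\qquad T(f)\le \frac{2EU^2}{EU}\le 2b_0+2. \tag{2.4}$$

Now fix $B>0$. For $c>0$ and $z>0$, define the *spliced gamma density*
$$f_{c,z}(u)\propto u^{c-1}\max(u,z)^Be^{-u},\qquad u>0 .$$
It corresponds to a function $k$ which jumps at $z$ from $c$ to $n=c+B$. Put
$$A=\frac{z^ce^{-z}}{\int_0^zu^{c-1}e^{-u}du},\qquad C=\frac{z^ne^{-z}}{\int_z^\infty u^{n-1}e^{-u}du},\qquad P=\frac{C}{A+C},\qquad Q=1-P .$$
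Under $f_{c,z}$ we have $\Pr(U<z)=P$, and integration by parts gives
$$\begin{aligned}E(U\mid U<z)&=c-A,& E(U^2\mid U<z)&=(c+1)(c-A)-zA,\\ E(U\mid U>z)&=n+C,& E(U^2\mid U>z)&=(n+1)(n+C)+zC.\end{aligned}\tag{2.5}$$
Since $PA=QC$, the mean is $\mu=n-BP=c+BQ$, and the second moment is $(n+1)\mu-BP(c-A)$. Therefore
$$T(f_{c,z})=n+2+BP\Big[1-\frac{2(c-A)}{\mu}\Big]. \tag{2.6}$$

**Remark 2.1.** We have $c-A<z$ and $\mu>c$. Hence $T(f_{c,z})>c+B+2$ whenever $z\le c/2$.

The next lemma shows that the spliced densities are the least favorable ones. Its last step is the classical sign change argument of Karlin and Novikoff [8].

**Lemma 2.1.** Let $B>0$, let $h\in H(L,B)$, and let $f$ be the posterior density of $U$ at some $x\ne0$. Then either $T(f)\le2B+2$, or $T(f)\le T(f_{c,z})$ for some $z>0$ and some $c$ with $0<c\le b-B$.

**Proof.** If $b_0\le B$, the first alternative follows from (2.4). Assume that $b_0>B$, and put
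$$k_1(u)=\sup_{u\le v<w}k(v)-B .$$
This function is nonincreasing, $k_1(0^+)=b_0-B$, and $k_1\le k\le k_1+B$ by (2.3).

Let $\mu_0$ be the mean of $f$. The mean of $f_{c,s}$ is continuous in $(c,s)$. For fixed $s>0$ it increases strictly from $0$ to $\infty$ as $c$ runs over $(0,\infty)$. So there is a unique $c(s)>0$ for which this mean equals $\mu_0$, and $c(s)$ is continuous in $s$.

By (2.4) we can choose $c'\in(0,b_0-B)$ with $c'+B>\mu_0$. The mean of $f_{c',s}$ tends to $c'+B$ as $s\to0$. Hence $c(s)<c'<k_1(s)$ for all small $s$, and we may define
$$z=\sup\{s\in(0,w):\ c(s)\le k_1(s)\}>0,\qquad c=c(z).$$

For $u<z$ there are points $s>u$, arbitrarily close to $z$, with $c(s)\le k_1(s)\le k_1(u)$. Thus $k_1(u)\ge c$, and in particular $c\le b-B$. For $z<s<u<w$ we have $k_1(u)\le k_1(s)<c(s)$, and letting $s\downarrow z$ gives $k_1(u)\le c$. Consequently
$$k\ge c\ \text{ on }(0,z),\qquad k\le c+B\ \text{ on }(z,w).$$

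By (2.3), the ratio $f/f_{c,z}$ is nondecreasing on $(0,z)$ and nonincreasing on $(z,\infty)$. It vanishes beyond $w$. So the set where $f>f_{c,z}$ is an interval with finite endpoints $u_1,u_2$, and
$$\int_0^\infty(u-u_1)(u-u_2)\,[f(u)-f_{c,z}(u)]\,du\le0 .$$
The two densities have the same total mass and the same mean. Hence the second moment of $f$ is at most that of $f_{c,z}$, and $T(f)\le T(f_{c,z})$. ∎

A positive value of $D$ at some point does not by itself contradict minimaxity. We therefore move such a point far from the origin, where $D$ governs the risk. The idea is that of Berger's study of tail minimaxity [1].

**Lemma 2.2.** Let $g>0$ be continuously differentiable on $(0,\infty)$, with $c-1\le ug'(u)/g(u)\le b-1$ for some constants $0<c\le b$. Suppose that $T(g(u)e^{-u})>p$. Fix $j\ge0$ and put
$$h_N(t)=t^j(1-t)^{-p/2}g(N(1-t)).$$
Then $\delta_{h_N}$ is not minimax when $N$ is sufficiently large.

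**Proof.** Take $\theta_N$ with $|\theta_N|^2=2N$, and put $S=|X|^2/(2N)$. Then $S\to1$ in probability under $\theta_N$. The posterior density of $V=N\lambda$ is proportional to $(1-v/N)^jg(v)e^{-Sv}$ on $(0,N)$. By (2.1),
$$ND(X)=-2pE(V\mid X)+4SE(V^2\mid X)-2S[E(V\mid X)]^2 .$$
As $N\to\infty$ and $S\to1$, dominated convergence shows that this tends to $2\mu_g[T(ge^{-u})-p]>0$. Here $\mu_g$ is the mean of the density proportional to $g(u)e^{-u}$.

On $\{S\ge1/4\}$, comparison with the gamma density of shape $b$ and rate $S$ gives $E(V\mid X)\le4b$. So $ND(X)\ge-8pb$ there. On $\{S<1/4\}$ we use $D\ge-2p$ and
$$N\Pr(S<1/4)\le N\Pr(\chi^2_p>N/2)\to0 .$$
Fatou's lemma now gives $\liminf N[R(\theta_N,\delta_{h_N})-p]>0$. ∎

## 3. Minimaxity and Admissibility without Monotonicity

### 3.1. Minimaxity

For $0<B\le q/2$, define
$$\varepsilon_p(B)=\sup\{\,q-B-c:\ c>0,\ \ T(f_{c,z})>p\ \text{ for some }z>0\,\}, \tag{3.1.1}$$
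with $T(f_{c,z})$ given by (2.6). The set of values of $c$ occurring here is open, and it contains $c=q-B$ by Remark 2.1. Hence $\varepsilon_p(B)>0$, and the supremum is not attained.

**Theorem 3.1.1.** Let $p\ge3$.

(a) If $0<B\le p/2-1$, then $H(L,B)$ is a minimax class if and only if $L\le p/2-3-\varepsilon_p(B)$.

(b) If $B>p/2-1$, then $H(L,B)$ is a minimax class if and only if $L\le-2$.

(c) If $B>0$ and $H(L,B)$ is not a minimax class, then it contains an infinitely differentiable $h$ for which $\delta_h$ is not minimax. This $h$ can be chosen to have a finite limit at $0$ and to be proportional to $(1-t)^L$ near $1$. In particular it is proper when $L>-1$.

**Proof.** We first prove sufficiency. In (a) the condition reads $b\le q-\varepsilon_p(B)$. Every $c\in(0,b-B]$ then has $q-B-c\ge\varepsilon_p(B)$, so that $T(f_{c,z})\le p$ for all $z$. Also $2B+2\le p$. Lemma 2.1 and (2.2) give minimaxity. In (b) the condition reads $b\le q/2$, and (2.4) gives $T(f)\le p$.

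Now suppose that the stated condition fails. We find $c$ and $z$ with
$$0<c\le b-B,\qquad T(f_{c,z})>p. \tag{3.1.2}$$
In case (a) they exist by (3.1.1).

In case (b) we have $b>q/2$. Since the classes increase with $B$, we may decrease $B$ so that $q/2<B<b$. Let $c\to0$ with $z$ fixed. The mean of $f_{c,z}$ tends to zero, and so
$$T(f_{c,z})\to\frac{2\int_0^\infty u\max(u,z)^Be^{-u}du}{\int_0^\infty\max(u,z)^Be^{-u}du}.$$
As $z\to0$, the right side tends to $2B+2>p$. This gives (3.1.2).

For $0<\eta<z/2$, choose an infinitely differentiable function $k$ on $(0,\infty)$ as follows. It equals $b$ on $(0,\eta]$, decreases to $c$ on $[\eta,2\eta]$, and equals $c$ on $[2\eta,z]$. It then increases to $c+B$ on $[z,z+\eta]$, and is constant afterwards. Put
$$g(u)=\frac1u\exp\int_z^u\frac{k(v)}v\,dv. \tag{3.1.3}$$
Then $g(u)\le z^{-c-B}u^{c-1}\max(u,z)^B$, and $g$ converges pointwise to this bound as $\eta\to0$. Hence $T(ge^{-u})>p$ for small $\eta$.

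Apply Lemma 2.2 with $j=0$. The hyperprior $h_N$ has index $k(N(1-t))-p/2-1$. It therefore belongs to $H(L,B)$ and has the form stated in (c). For large $N$ its Bayes estimator is not minimax. ∎

**Theorem 3.1.2.** The function $\varepsilon_p(B)$ is nondecreasing in $B\in(0,q/2]$, and it has the following properties.

(a) For every $p\ge3$, $\ 0<\varepsilon_p(B)\le\min(B,\frac12)$.

(b) If $p\to\infty$ and $B=B_p>0$ satisfies $B/q\to\beta\in[0,\frac12)$, then
$$\varepsilon_p(B)\sim\frac{4B}{(1-2\beta)\,q}\exp\Big(\frac{2\beta}{1-2\beta}\Big)\frac1{\sqrt{2\pi q}}\Big(\frac{\sqrt e}2\Big)^q .$$

(c) At the critical fall $B=q/2$,
$$\lim_{p\to\infty}\varepsilon_p(q/2)^{1/p}=\frac{e\log2}{2}=0.942\ldots$$

**Proof.** See the Appendix.

Theorem 3.1.1(a) and Theorem 3.1.2(a) yield a condition which requires no computation.

**Corollary 3.1.1.** Let $p\ge3$. If the index of a hyperprior $h$ satisfies
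$$l(t)\le\frac{p-7}2\ \text{ for all }t,\qquad l(s)-l(t)\le\frac{p-2}2\ \text{ for all }s<t,$$
then $\delta_h$ is minimax.

**Remark 3.1.1.** Under the same upper bound on $l$, condition (1.1.3) permits a fall of only $1/2$. For $p\ge4$ the value $(p-2)/2$ cannot be increased, by Theorem 3.1.1(b).

**Remark 3.1.2.** The hyperpriors of [11] with a negative logarithmic exponent are
$$h(t)=t^j(1-t)^r[1-\log(1-t)]^{-s},\qquad s>0 .$$
For $j\ge0$ and $r>-p/2-1$ they belong to $H(r+s,s)$. Theorem 3.3 of [11] gives minimaxity when $r+2s\le p/2-3$. The theorems above give it when $s\le p/2-1$ and $r+s+\min(s,\frac12)\le p/2-3$.

Theorem 3.1.1 concerns whole classes, and an individual hyperprior outside the minimax classes may still give a minimax estimator. For instance, the loss $\varepsilon_p(B)$ disappears when the fall comes from placing a third stage prior on $\alpha$ in (1.1.2).

**Theorem 3.1.3.** Let $p\ge3$ and $-1/q<\alpha_0\le\alpha_1$. Put $a=q\alpha_0+1$ and $b=q\alpha_1+1$. The Bayes estimator for $h=\int h_\alpha\,W(d\alpha)$ is minimax for every finite measure $W\neq0$ on $[\alpha_0,\alpha_1]$ if and only if
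$$b+\big(\sqrt b-\sqrt{2a}\,\big)_+^2\le p-2. \tag{3.1.4}$$

**Proof.** Put $\varphi(s)=2(a+b)-2ab/s-s$. Its maximum on $[a,b]$ is attained at $\min(b,\sqrt{2ab})$, and equals the left side of (3.1.4).

Assume (3.1.4), and fix $x\ne0$. Given $\alpha$, the posterior density of $\lambda$ is proportional to $\lambda^{r-1}(1-\lambda)^{p/2}e^{-w\lambda}$, where $r=q\alpha+1$. Write $E_r$ for the corresponding expectation, and $\mu_r=E_rU$. Integration by parts gives
$$r-\mu_r=\frac p2E_r\Big(\frac\lambda{1-\lambda}\Big),\qquad\text{and hence}\qquad \frac r{\mu_r}=1+\frac p{2w}E_{r+1}\Big(\frac1{1-\lambda}\Big).$$
By the likelihood ratio order, each of $\mu_r$, $r-\mu_r$ and $r/\mu_r$ is nondecreasing in $r>0$. Put $\sigma=\mu_b/b\le1$. Then, for $a\le r\le b$,
$$\sigma a\le\mu_r\le\sigma b,\qquad E_rU^2=\mu_r\mu_{r+1}\le\mu_r+\mu_r^2\le\mu_r+\sigma(a+b)\mu_r-\sigma^2ab .$$
Average these relations over the posterior distribution of $r$. We obtain $EU/\sigma\in[a,b]$ and
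$$T(f)\le2+\sigma\,\varphi(EU/\sigma)\le p .$$
So the estimator is minimax by (2.2).

Conversely, suppose that $\varphi(s)>q$ for some $s=\omega a+(1-\omega)b$, $0\le\omega\le1$. Take
$$g(u)=\frac{\omega u^{a-1}}{\Gamma(a)}+\frac{(1-\omega)u^{b-1}}{\Gamma(b)} .$$
The density $g(u)e^{-u}$ has mean $s$ and second moment $s+(a+b)s-ab$. Thus $T(ge^{-u})=2+\varphi(s)>p$. With $j=p/2$, the hyperpriors of Lemma 2.2 are nonnegative combinations of $h_{\alpha_0}$ and $h_{\alpha_1}$. For large $N$ their Bayes estimators are not minimax. ∎

**Remark 3.1.3.** Mixtures of superharmonic marginals are superharmonic, a fact exploited by George [7]. This covers $b\le q/2$, where all the priors are improper. For $p\ge5$, Theorem 3.1.3 also covers proper priors, with arbitrary weights. Mixtures of proper priors with different centers are studied by Bhagwat, Strawderman and George [2].

### 3.2. Admissibility

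We use the following special case of Brown's integral test.

**Lemma 3.2.1** (Brown [3]). A generalized Bayes estimator with respect to a spherically symmetric prior is admissible if its risk is bounded and $m(x)=O(|x|^{2-p})$ as $|x|\to\infty$.

The condition on $m$ holds whenever $h(t)=O((1-t)^{-2})$ as $t\to1$. Besides mixing over $\alpha$, we may let $\alpha$ depend on $t$ by putting
$$h(t)=t^{p/2}(1-t)^{-p/2}\exp\Big\{-(p-2)\int_0^t\frac{\alpha(s)}{1-s}\,ds\Big\}. \tag{3.2.1}$$
For constant $\alpha$ this is (1.1.2).

**Theorem 3.2.1.** Let $p\ge3$, $\ \alpha_-=\frac12-\frac1{p-2}$ and $\alpha_+=1-\frac1{p-2}$.

(a) For every finite measure $W\ne0$ on $[\alpha_-,\alpha_+]$, the hyperprior $\int h_\alpha\,W(d\alpha)$ gives an admissible minimax estimator. Every strictly larger interval of values $\alpha>-1/q$ carries a mixture whose estimator is not minimax.

(b) For every measurable function $\alpha(t)$ with values in $[\alpha_-,\ \alpha_+-\varepsilon_p(q/2)/q]$, the hyperprior (3.2.1) gives an admissible minimax estimator.

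(c) For every $\tau>0$ there is an infinitely differentiable function $\alpha(t)$ with values in $[\alpha_+-\tau,\ \alpha_+]$ for which the estimator given by (3.2.1) is not minimax.

**Proof.** In (a) we have $a=q/2$ and $b=q$, so (3.1.4) holds with equality. It fails if $b>q$, and also if $b=q$ and $a<q/2$.

In (b) the index is $l(t)=q\alpha(t)-p/(2t)$. Hence $h\in H(p/2-3-\varepsilon_p(q/2),\,q/2)$, and Theorem 3.1.1 gives minimaxity. In both (a) and (b), $h(t)=O((1-t)^{-2})$, so admissibility follows from Lemma 3.2.1.

For (c), take $B=\min(q\tau,q/2)$, $c=q-B$ and $z=c/2$. Then $T(f_{c,z})>p$ by Remark 2.1. Let $k$ be an infinitely differentiable nondecreasing function equal to $c$ on $(0,z]$ and to $q$ on $[z+\eta,\infty)$. Define $g$ by (3.1.3). As before, $T(ge^{-u})>p$ for small $\eta$. Apply Lemma 2.2 with $j=p/2$. The resulting $h_N$ is proportional to (3.2.1) with $q\alpha(t)=k(N(1-t))-1$. ∎

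## Appendix

This appendix contains the proof of Theorem 3.1.2.

**Proof of Theorem 3.1.2.** The classes $H(L,B)$ increase with $B$, so $\varepsilon_p(B)$ is nondecreasing by Theorem 3.1.1(a). Its positivity was noted after (3.1.1).

Write $\varepsilon=q-B-c=q-n$. By (2.6),
$$T(f_{c,z})>p\iff\varepsilon<BG(z),\qquad G(z)=\frac{P\,[\mu-2(c-A)]}{\mu}. \tag{A.1}$$
Since $G<1$, we have $\varepsilon_p(B)\le B$.

The function $A$ decreases in $z$, because $c-A=E(U\mid U<z)$. The function $C$ increases in $z$, because
$$\frac1C=\int_0^\infty\exp\{ns-z(e^s-1)\}\,ds. \tag{A.2}$$

**Claim 1.** Let $B=q/2$ and $\varepsilon\ge0$. If $T(f_{c,z})>p$, then both $2\varepsilon(c-A)<A^2$ and $\varepsilon<C$.

**Proof.** Here $\varepsilon=B-c$. Put $y=BP-\varepsilon=c-BQ$, so that $\mu=2c-y$. From (2.6) and $PA=QC$,
$$\begin{aligned}\mu\,[p-T(f_{c,z})]&=\varepsilon(2c-y)-(y+\varepsilon)(2A-y)\\&=y^2-2Ay+2\varepsilon(c-A)\\&=y^2+2c\varepsilon-2C(c-y).\end{aligned}\tag{A.3}$$
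Suppose that this is negative. The second line shows that $2\varepsilon(c-A)<A^2$ and that $y>0$. The third line then gives $\varepsilon<C$. ∎

**Claim 2.** $\varepsilon_p(q/2)\le1/2$.

**Proof.** Let $B=q/2$ and $\varepsilon\ge1/2$. We show that for each $z$ one of the two inequalities of Claim 1 fails.

If $z\ge c$, then (2.5) gives
$$0\le\operatorname{Var}(U\mid U<z)=(c-A)-A(z-c+A)\le2\varepsilon(c-A)-A^2 .$$

If $z<c$, use $n=2c+\varepsilon$ in (A.2). Since $\int_0^{3/2}(1+2s-e^s)\,ds=\frac{19}4-e^{3/2}>0$, Jensen's inequality gives
$$\frac1C\ge\int_0^{3/2}\exp\{\varepsilon s+c(1+2s-e^s)\}\,ds\ge\frac32e^{3\varepsilon/4}\ge\frac32\cdot\frac{11}8>2 .$$
Hence $C<\varepsilon$. ∎

Part (a) now follows by monotonicity in $B$. From here on we need only consider $0\le\varepsilon\le1/2$, that is, $q-1/2\le n\le q$.

**Claim 3.** Under the assumptions of (b), put $\kappa=1-2\beta$. Then, uniformly in $q-1/2\le n\le q$,
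$$\sup_{z>0}G(z)\sim\frac{4e^{1/\kappa-1}}{\kappa\,n\sqrt{2\pi n}}\Big(\frac{\sqrt e}2\Big)^n .$$

**Proof.** Write $z=n/2+s$ and $s_1=1+1/\kappa$. Given $U<z$, the variable $V=z-U$ has density proportional to
$$\psi(v)=(1-v/z)^{c-1}e^v,\qquad0<v<z .$$
We have $2c/n\to1+\kappa$. So, for large $p$ and all $0<z\le n/2+s_1$,
$$(\log\psi)'\le1-\frac{c-1}z\le-\frac\kappa2 .$$
It follows that $\int\psi\le2/\kappa$ and $EV\le2/\kappa$. If $s$ stays bounded, then $\psi(v)\to e^{-\kappa v}$. By dominated convergence, both $\int\psi$ and $EV$ tend to $1/\kappa$, uniformly for bounded $s\le s_1$.

At $s=s_1$ this gives $c-A=z-EV=n/2+1+o(1)$. Since $c-A$ increases in $z$ and $\mu<n$, we have $G(z)<0$ for all $s\ge s_1$ when $p$ is large.

Let $\gamma_n$ be the gamma density of shape $n$. Uniformly for $s\le s_1$,
$$\frac PQ=\frac{\gamma_n(z)\int\psi}{\int_z^\infty\gamma_n(u)\,du}=(1+o(1))\,\gamma_n(z)\int\psi .$$
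By Stirling's formula,
$$\gamma_n(n/2)\sim\frac2{\sqrt{2\pi n}}\Big(\frac{\sqrt e}2\Big)^n. \tag{A.4}$$
Also $(\log\gamma_n)'(u)=(n-1)/u-1$. Hence $\gamma_n(z)/\gamma_n(n/2)\to e^s$ uniformly for bounded $s$, and this ratio is at most $e^{s/2}$ for $s\le0$ and $n\ge4$. In particular $P$ is exponentially small, and $\mu=n-BP=n-o(1)$.

Substituting in (A.1), we get, uniformly for bounded $s\le s_1$,
$$\frac{n\,G(z)}{2\gamma_n(n/2)}\to\frac{e^s}\kappa\Big(\frac1\kappa-s\Big).$$
For $s\le0$ the left side is at most a constant multiple of $(1+|s|)e^{s/2}$. Its supremum therefore converges to the maximum of the right side. That maximum is $e^{1/\kappa-1}/\kappa$, attained at $s=1/\kappa-1$. Now use (A.4). ∎

Let $\eta_p$ denote the right side of the formula in (b). Claim 3 says that
$$B\sup_zG(z)=(1+o(1))\,\eta_p\,(2/\sqrt e)^\varepsilon$$
uniformly in $0\le\varepsilon\le1/2$. By (A.1), this shows first that $\varepsilon_p(B)=O(\eta_p)\to0$, and then that $\varepsilon_p(B)\sim\eta_p$. This proves (b).

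**Claim 4.** $q^{-1}\log\varepsilon_p(q/2)\to-I(\log2)$, where $I(\xi)=\xi-1-\log\xi$.

**Proof.** Now $c=q/2-\varepsilon$ and $n=q-\varepsilon$. Take $z=q\xi$, with $\xi\in(1/2,1)$ fixed. The denominators of $A$ and $C$ are then asymptotic to $\Gamma(c)$ and $\Gamma(n)$. Stirling's formula gives, uniformly in $0\le\varepsilon\le1/2$,
$$A^2=e^{-qI(2\xi)+O(\log q)},\qquad C=e^{-qI(\xi)+O(\log q)}. \tag{A.5}$$
Note that $I(2\xi)-I(\xi)=\xi-\log2$.

For the upper bound, put $z_0=q\log2$, and suppose that $T(f_{c,z})>p$ for some $z>0$. We use Claim 1 and the monotonicity of $A$ and $C$. If $z\le z_0$, then $\varepsilon<C(z_0)$. If $z>z_0$ and $p$ is large, then $2(c-A)\ge1$, and so $\varepsilon<A(z_0)^2$. In both cases (A.5) gives
$$\varepsilon\le e^{-qI(\log2)+O(\log q)} .$$

For the lower bound, fix $\xi\in(1/2,\log2)$ and $\tau>0$. Take $z=q\xi$ and $\varepsilon=e^{-q[I(\xi)+\tau]}$. By (A.5), both $\varepsilon/C$ and $C/A^2$ are exponentially small. Since $P\le C/A$, we have
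$$y^2\le\frac{2B^2C^2}{A^2}+2\varepsilon^2=o(C),\qquad c\varepsilon=o(C).$$
The third line of (A.3) is therefore negative for large $p$. Hence $\varepsilon_p(q/2)\ge e^{-q[I(\xi)+\tau]}$ for large $p$. Let $\xi\uparrow\log2$ and $\tau\downarrow0$. ∎

Since $e^{-I(\log2)}=(e\log2)/2$, Claim 4 proves (c). This completes the proof of Theorem 3.1.2.

## References

1. Berger, J. Tail minimaxity in location vector problems and its applications, *Ann. Statist.* **4**, 33–50 (1976).
2. Bhagwat, P., Strawderman, W.E. and George, E.I. Proper Bayes minimax multiple shrinkage estimation, arXiv:2607.23717 (2026).
3. Brown, L.D. Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.* **42**, 855–903 (1971).
4. Choi, K.-C. Minimax and admissible estimation of the mean of a multivariate normal distribution, *Honam Math. J.* **11**, no. 1 (1989).
5. Faith, R.E. Minimax Bayes estimators of a multivariate normal mean, *J. Multivariate Anal.* **8**, 372–379 (1978).
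6. Fourdrinier, D., Strawderman, W.E. and Wells, M.T. On the construction of Bayes minimax estimators, *Ann. Statist.* **26**, 660–671 (1998).
7. George, E.I. Minimax multiple shrinkage estimation, *Ann. Statist.* **14**, 188–205 (1986).
8. Karlin, S. and Novikoff, A. Generalized convex inequalities, *Pacific J. Math.* **13**, 1251–1279 (1963).
9. Maruyama, Y. A unified and broadened class of admissible minimax estimators of a multivariate normal mean, *J. Multivariate Anal.* **64**, 196–205 (1998).
10. Maruyama, Y. and Matsuda, T. Minimaxity under the half-Cauchy prior, arXiv:2406.08892 (2024).
11. Maruyama, Y. and Strawderman, W.E. A review of Brown 1971 (in)admissibility results under scale mixtures of Gaussian priors, arXiv:2110.01945 (2021).
12. Stein, C. Estimation of the mean of a multivariate normal distribution, *Ann. Statist.* **9**, 1135–1151 (1981).
13. Strawderman, W.E. Proper Bayes minimax estimators of the multivariate normal mean, *Ann. Math. Statist.* **42**, 385–388 (1971).
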